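# Third order underdamped Langevin MCMC without bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QUICSORT method of Scott, O'Kane, Jelinčič and Foster follows the paths of the underdamped Langevin diffusion (ULD) with third order accuracy, but its stationary distribution is biased. Metropolis-adjusted integrators have no bias, but every rejection reverses the velocity. We ask whether one method can be both unbiased and third order. The usual accept/reject rule cannot achieve this. For strongly convex potentials with Lipschitz first, second and third derivatives, its worst-case $\mathbb L_p$ order is at most $3/p$, for any fixed number of gradients per step. We then introduce an adjustment that replaces a rare reversal of the velocity by more frequent, very small rotations. The resulting explicit method preserves the Gibbs measure exactly, for every potential and step size. Under the assumptions used for QUICSORT, and from a warm start, it converges with order three in every $\mathbb L_p$, uniformly in time. It uses the same three Brownian coefficients as QUICSORT. All but a vanishing fraction of its steps cost three gradients and one value of the potential.

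## 1 Introduction

A standard way to sample a density proportional to $e^{-f}$ on $\mathbb R^d$ is to simulate the underdamped Langevin diffusion
$$
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt+F(x_t)\,dt+\sigma\,dW_t, \tag{1}
$$
where $F=-u\nabla f$, $\sigma=\sqrt{2\gamma u}$ and $\gamma,u>0$. The process $q_t=(x_t,v_t)$ preserves the Gibbs measure $\mu\propto\exp(-f(x)-|v|^2/2u)$. In molecular dynamics its paths matter as well as its equilibrium. One would therefore like a numerical method that preserves $\mu$ and follows the paths accurately.

Unadjusted methods pursue the second aim. The UBU splitting has strong order two (Sanz-Serna and Zygalakis, 2021). Building on the shifted ODE of Foster et al. (2021), Scott et al. (2025) proved that their QUICSORT method has strong order three, uniformly in time.

Metropolis-adjusted methods pursue the first aim (Horowitz, 1991; Bussi and Parrinello, 2007; Monmarché, 2021). The best pathwise result that we know for them is the mean square order one of Bou-Rabee and Vanden-Eijnden (2010), which holds from equilibrium on bounded time intervals. The obstacle is that a rejection sends $v$ to approximately $-v$. Such reversals can be made less frequent (Wagoner and Pande, 2012; Campos and Sanz-Serna, 2015) or grouped together in time (Neal, 2020), and the latter device gives accelerated mixing (Bou-Rabee, 2026).

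Bias can also be removed by rejection sampling on path space (Beskos and Roberts, 2005; Chen et al., 2026), or by velocity jump processes, whose jumps can be small (Monmarché et al., 2023). These approaches use a random number of evaluations, and they do not approximate the solution of (1) along a given Brownian path.

In this paper we show that exact invariance and third order convergence are compatible, at a bounded cost per step. We call the method BATON (**B**ias-free **A**djusted **T**hird **O**rder **N**yström). Its main ingredient is the following replacement for the Metropolis test.

**Definition 1 (Relay).** Fix an integer $N\ge1$, a number $\delta\in(0,1]$, a centred Gaussian law $\mathcal N$ on $\mathbb R^d$ and a function $\rho>0$. Put $\theta=\pi/N$ and
$$
\underline\rho(z)=\min\{\rho(z),\rho(-z)\},\qquad g=\min\Big\{\rho-\underline\rho,\ \frac{\delta}{2N}\underline\rho\Big\},\qquad \hat g=\rho-\underline\rho-g .
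$$
Given $z$, draw independently $U$ uniform on $(0,1)$, $J$ uniform on $\{0,\dots,N-1\}$ and $w\sim\mathcal N$. Set
$$
z^*=z\cos J\theta-w\sin J\theta,\qquad z^+=z\cos\theta+w\sin\theta .
$$
Call a point $\xi$ *open* if $2\underline\rho(\xi)\ge\underline\rho(z^*)$. The output $z'$ is chosen as follows.

1. If $U\rho(z)<\hat g(z)$, return $-z$.
2. Otherwise, with probability $1-\delta$, return $z$.
3. Otherwise, test whether $z$ is open and $U\rho(z)<\hat g(z)+\frac N\delta g(z^*)$. If the test fails, return $z$. If it succeeds, return $z^+$ when $z^+$ is open, and $-z$ when it is not.

**Definition 2 (BATON).** Let $h>0$ and $t_n=nh$. Let $(W_n,H_n,K_n)$ be the Brownian coefficients and $a_0,a_1,a_2,s_0,s_1$ the constants given in Section 2.2. Write $\widetilde F(y)=F\big(y+\frac{h^2}{24}F(y)\big)$. From $Q_n=(X_n,V_n)$, compute
$$
\begin{aligned}
\widehat V&=e^{-\gamma h}V_n+\sigma(a_0W_n-2a_1H_n+a_2K_n),\\
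P&=\tfrac1{\gamma h}(V_n-\widehat V+\sigma W_n),\qquad D=\tfrac3{\gamma h}(2P-V_n-\widehat V-2\sigma H_n).
\end{aligned}\tag{2}
$$
Apply the half step $S(X_n,P,D)=(y,z,\bar D)$, where
$$
\begin{aligned}
\bar D&=D-\tfrac h6s_1F(X_n),\\
y&=X_n+\tfrac h2\big(P+\tfrac h6s_0F(X_n)\big)-\tfrac h4\bar D,\\
z&=P+\tfrac h6s_0F(X_n)+\tfrac h3s_0\widetilde F(y).
\end{aligned}\tag{3}
$$
Obtain $z'$ from $z$ by the relay with $\mathcal N=\mathcal N(0,us_0I_d)$ and $\rho=e^{-G}$, where
$$
G(\xi)=\mathcal E\big(S^{-1}(y,\xi,\bar D)\big)-\frac{|\xi|^2}{2us_0},\qquad 
\mathcal E(x,P,D)=f(x)+\frac{|P|^2}{2us_0}+\frac{|D|^2}{2us_1}. \tag{4}
$$
Finally, set
$$
\begin{aligned}
X_{n+1}&=y+\tfrac h2\big(z'+\tfrac h3s_0\widetilde F(y)\big)+\tfrac h4\bar D,\\
P'&=z'+\tfrac h3s_0\widetilde F(y)+\tfrac h6s_0F(X_{n+1}),\qquad D'=\bar D+\tfrac h6s_1F(X_{n+1}),\\
V_{n+1}&=\widehat V+\tfrac{a_0}{s_0}(P'-P)+\tfrac{a_1}{s_1}(D'-D).
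\end{aligned}\tag{5}
$$

The inverse $S^{-1}$ is explicit, and each value of $G$ requires $f$ and $\nabla f$ at one point. For $G(z)$ this point is $X_n$, and for $G(-z')$ it is $X_{n+1}$. A step therefore costs three new gradients and one new value of $f$. With probability at most $\delta$, it costs up to four more of each.

**Theorem 3 (Exact invariance and third order convergence).**

(a) *Let $f\in C^1$ with $e^{-f}$ integrable. Then BATON preserves $\mu$, for all $h$, $N$ and $\delta$.*

(b) *Suppose that $f$ satisfies (A.1)–(A.4) below and that $\gamma>\sqrt{uM_1}-\sqrt{um}$. Fix $\eta\in(0,\frac14)$ and $p\ge2$. For $0<h\le1$, take*
$$
\delta=h^\eta,\qquad N=\big\lceil d^{-1.5}h^{2\eta-4}\big\rceil. \tag{6}
$$
*If $Q_0=q_0\sim\mu$, then, with $C$ independent of $d$ and $h$,*
$$
\sup_{n\ge0}\|Q_n-q_{t_n}\|_{\mathbb L_p}\le C\big(d^{1.5}h^3+d^2h^{3.5-2\eta}\big).
$$

The leading term $d^{1.5}h^3$ is the one obtained for QUICSORT, and the friction condition is weaker than the condition $\gamma\ge2\sqrt{uM_1}$ used there. For $N=1$ the relay reduces to the Metropolis rule. We show that this rule cannot give Theorem 3, even with a different integrator.

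| Numerical method | Preserves $\mu$ | Mean square order |
|---|---|---|
| UBU | no | $2$ |
| QUICSORT | no | $3$ |
| Bou-Rabee and Vanden-Eijnden (2010) | yes | $1$ |
| Best accept/flip method (Theorem 10) | yes | $3/2$ |
| BATON (Theorem 3) | yes | $3$ |

*Table 1: Pathwise accuracy of ULD methods. The fourth row is a worst case over (A.1)–(A.4).*

Section 2 fixes notation and derives the method. Section 3 describes the error analysis, and Section 4 gives the order barrier. The proofs are in the appendices.

## 2 Notation, definitions and derivation of the BATON method

We write $|\cdot|$ for Euclidean and operator norms, and $\|\xi\|_{\mathbb L_p}=\mathbb E[|\xi|^p]^{1/p}$. The $\sigma$-algebra $\mathcal F_n$ contains the initial data, the Brownian path up to $t_n$ and the auxiliary variables of the first $n$ steps. Constants $C$ may depend on $\gamma,u,m,M_1,M_2,M_3,p,\eta$, but not on $d$, $h$ or $n$.

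### 2.1 Assumptions on $f$

We use the four assumptions of Scott et al. (2025).

- **(A.1)** $f$ is $m$-strongly convex, with $m>0$.
- **(A.2)** $\nabla f$ is $M_1$-Lipschitz.
- **(A.3)** $\nabla^2f$ is $M_2$-Lipschitz in operator norm.
- **(A.4)** $\nabla^3f$ is $M_3$-Lipschitz in operator norm.

### 2.2 Brownian coefficients and constants

Shift the current step to $[0,h]$ and let $\tau(t)=2t/h-1$. The coefficients used by QUICSORT can be written as
$$
W_n=\int_0^hdW_t,\qquad H_n=-\frac12\int_0^h\tau\,dW_t,\qquad K_n=\frac18\int_0^h\Big(\tau^2-\frac13\Big)dW_t .
$$
They are independent, with covariances $hI_d$, $\frac h{12}I_d$ and $\frac h{720}I_d$. Our constants are elementary functions of $\gamma h$:
$$
a_0=\frac1h\int_0^he^{-\gamma(h-t)}dt,\qquad a_1=\frac3h\int_0^h\tau\, e^{-\gamma(h-t)}dt,
$$
$$
a_2=\Big(\frac{720}h\int_0^h\big(e^{-\gamma(h-t)}-a_0-a_1\tau\big)^2dt\Big)^{1/2},
$$
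$$
s_0=\frac1{h^2}\iint_{[0,h]^2}e^{-\gamma|t-t'|}dt\,dt',\qquad s_1=\frac9{h^2}\iint_{[0,h]^2}\tau(t)\tau(t')e^{-\gamma|t-t'|}dt\,dt'.
$$
All five are positive, with $a_0,s_0=1+O(h)$ and $a_1,s_1=O(h)$.

### 2.3 Derivation of the integrator

Without the force, the velocity is an Ornstein–Uhlenbeck process. The vectors in (2) have the joint law of its endpoint and of the coefficients in its best linear fit $P+\tau D$. To leading order, the noise in this fit starts at $\sigma(H_n+6K_n)$ and increases by $\sigma(W_n-12K_n)$. It is thus the piecewise linear path that drives QUICSORT.

We treat $P$ and $D$ as two momenta, with energy $\mathcal E$. The position moves along a parabola, and the force acts on both momenta through Simpson's rule. If $D$ is omitted and $s_0=1$, this is the force-gradient integrator of Chin (1997), in the Hessian-free form of Yin and Mawhinney (2011). The map $S$ preserves volume, and the second half step is its time reversal.

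### 2.4 Derivation of the relay

At equilibrium, the conditional law of $z$ at the midpoint is proportional to $\rho\,\mathcal N$. By time reversal, the step preserves $\mu$ if $z'$ has the same conditional law as $-z$. The laws of $z$ and $-z$ are close, because the energy error
$$
\Delta(z)=G(-z)-G(z)
$$
is small. The Metropolis rule moves the excess mass $\rho-\underline\rho$ directly from $z$ to $-z$.

The relay passes this mass along half an ellipse, in $N$ short stages. Each intermediate point receives as much mass as it sends, so the effect on the law is the same, while each particle moves only a short distance. A particle learns how much mass it should pass on by inspecting one randomly chosen source $z^*$. The truncation $g$ and the notion of an open point ensure that no point must send more mass than it has.

**Theorem 4 (Exactness of the relay).** *If $z$ has law proportional to $\rho\,\mathcal N$, then $z'$ has the same law as $-z$.*

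The proof is in Appendix B. The ellipses are those of elliptical slice sampling (Murray et al., 2010). Acceptance rules that are linear in an unbiased estimate go back to Kennedy and Kuti (1985). We have not seen them used to decompose a velocity reversal.

## 3 Error analysis of the BATON method

Throughout this section $N$ and $\delta$ are given by (6), and
$$
\vartheta=d^{1.5}h^{4-2\eta},\qquad \mathcal B=d^{1.5}h^3+\vartheta\sqrt{d/h}=d^{1.5}h^3+d^2h^{3.5-2\eta}.
$$
The next result contains Theorem 3(b).

**Theorem 5 (Global error bound).** *Assume (A.1)–(A.4), $\gamma>\sqrt{uM_1}-\sqrt{um}$, $p\ge2$ and $0<h\le1$. Let $Q_0$ have density $\psi\in L^2(\mu)$ with respect to $\mu$. There is $\alpha>0$, depending only on $\gamma,u,m,M_1$, such that for all $n\ge0$,*
$$
\|Q_n-q_{t_n}\|_{\mathbb L_p}\le Ce^{-\alpha nh}\|Q_0-q_0\|_{\mathbb L_p}+C\|\psi\|_{L^2(\mu)}^{1/p}\,\mathcal B .
$$
*If we assume only (A.2)–(A.4) and integrability of $e^{-f}$, then for every $\gamma>0$ the bound holds for $t_n\le T$, with $\alpha=0$ and $C$ depending also on $T$.*

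The proof, in Appendix D, follows this plan.

- Exact invariance lets us evaluate every local error at equilibrium.
- We bound the energy error by Gaussian concentration.
- We deduce that the relay moves $z$ very little, and less still on average.
- We propagate the local errors using contractivity of the diffusion. The numerical method itself is discontinuous.

### 3.1 Invariance and ergodicity

**Theorem 6 (Absence of bias).** *Assume (A.2), integrability of $e^{-f}$ and $\delta<1$. If $h$ is sufficiently small, depending only on $\gamma,u,M_1$, then $\mu$ is the unique invariant law of BATON. From $\mu$-almost every starting point, the law of $Q_n$ converges to $\mu$ in total variation.*

This is proved together with Theorem 3(a) in Appendix B.

### 3.2 Energy error

**Theorem 7 (Energy error bounds).** *Assume (A.2)–(A.4) and $Q_n\sim\mu$. Let $\bar G=\int G\,d\mathcal N$. There is $h_0\in(0,1]$, independent of $d$, such that if $h\le h_0$ and $dh^3\le1$, then*
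$$
\|G(\xi)-\bar G\|_{\mathbb L_k}\le C_k\sqrt d\,h^2,\qquad \|\Delta(\xi)\|_{\mathbb L_k}\le C_k\,d^{1.5}h^4
$$
*for every $k\ge1$ and $\xi\in\{\pm z,\pm z^*,\pm z^+\}$. These bounds hold for any choice of $N$ and $\delta$.*

### 3.3 Local error estimates

Let $\ell_n$ be $Q_{n+1}$ minus the value at $t_{n+1}$ of the solution of (1) started from $Q_n$ at time $t_n$.

**Theorem 8 (Local error bounds).** *In the setting of Theorem 7, suppose also that $\vartheta\le\sqrt h$. Then*
$$
\|\ell_n\|_{\mathbb L_p}\le C\sqrt h\,\mathcal B,\qquad \big\|\mathbb E[\ell_n\mid\mathcal F_n]\big\|_{\mathbb L_p}\le Ch\,\mathcal B .
$$
*Moreover, for every $k$, the relay returns $-z$ with probability at most $C_kh^k$.*

Theorems 7 and 8 are proved in Appendix C.

## 4 An order barrier for the Metropolis rule

Fix $d$, $0<m<M_1$ and $M_2,M_3>0$. Let $\mathcal C$ be the class of potentials satisfying (A.1)–(A.4). In this section and Appendix E, constants may depend on $d$.

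**Definition 9 (Accept/flip method).** An *accept/flip method with $\nu$ gradients* is a time-homogeneous Markov chain of the following form. It takes a state $(x,v)$, the Brownian increments over the step and fresh auxiliary randomness. It evaluates $\nabla f$ at no more than $\nu$ adaptively chosen points. With no other access to $f$, it produces a proposal $(x',v')$, a fallback state $q''$ and a real number $\Psi$. It moves to the proposal with probability $\min\{1,e^{-\Delta}\}$, where
$$
\Delta=f(x')-f(x)+\Psi,
$$
and otherwise moves to $q''$. When $(x,v)\sim\mu$, we require that:

- (i) both $q''$ and the new state have law $\mu$;
- (ii) $\mathbb P(\Delta\ge t)\ge\mathbb P(\Delta\le-t)$ for all $t>0$;
- (iii) $(x'-x)/h-v$ and $q''-(x,-v)$ tend to zero in probability as $h\to0$, uniformly over $\mathcal C$.

Condition (ii) follows from the identity $\mathbb P(\Delta\ge t)=\mathbb E[e^{-\Delta};\Delta\le-t]$, which a finite Metropolis–Hastings log-ratio satisfies at equilibrium. The definition covers adjusted OBABO and its variants with explicit reversible integrators of any order. It also covers BATON with $N=1$. It does not cover tests made once per long trajectory, as in Riou-Durand and Vogrinc (2022).

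**Theorem 10 (Order barrier).** *For every accept/flip method with $\nu$ gradients and every $p\ge1$, there is $c>0$ such that, for $Q_0=q_0\sim\mu$ and all small $h$,*
$$
\sup_{f\in\mathcal C}\ \max_{t_n\le1}\|Q_n-q_{t_n}\|_{\mathbb L_p}\ge c\,h^{3/p}.
$$
*For $p=2$, the rate $h^{3/2}$ is attained by BATON with $N=1$.*

The reason is that finitely many gradients determine $f(x')-f(x)$ only up to order $h^4$. This forces reversals at rate $h^3$ per unit time. The proof is in Appendix E.

## 5 Conclusion and future work

Exact invariance is compatible with third order pathwise accuracy. The loss of order in Metropolis-adjusted integrators comes from transporting the excess mass in a single jump.

The results have some limitations. BATON needs values of $f$, and its error bound requires a warm start. The bound also contains the term $d^2h^{3.5-2\eta}$, which is of higher order in $h$ but can dominate in high dimension. We have not proved a mixing time bound or carried out numerical experiments.

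Theorem 4 does not depend on the integrator. It would be interesting to combine it with cheaper schemes, and to learn whether the near absence of reversals improves mixing at low friction.

## Appendix A. Preliminary results

When studying one step, we shift it to $[0,h]$ with $W_0=0$, write $(x,v)=Q_n$, and set
$$
\Lambda=1+|v|+|F(x)|+h^{-1/2}\sup_{t\le h}|W_t| .
$$
Estimates are for $h\le1$, and $O(\cdot)$ denotes a pathwise bound with a constant of type $C$.

**Lemma 11.** *Under (A.2), if $(x,v)\sim\mu$, then $\|\Lambda\|_{\mathbb L_k}\le C\sqrt{kd}$ for all $k\ge1$.*

*Proof.* For any $b\in\mathbb R^d$, (A.2) gives
$$
\mathbb E\,e^{-\langle b,\nabla f(x)\rangle}\le e^{M_1|b|^2/2}\,\mathbb E\,e^{f(x)-f(x+b)}=e^{M_1|b|^2/2}.
$$
So each coordinate of $F(x)$ has $\mathbb L_k$ norm at most $C\sqrt k$. The same holds for $v^{(i)}$ and $h^{-1/2}\sup_t|W_t^{(i)}|$. Apply Minkowski's inequality to the sums of squares. ∎

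Let $\bar v$ solve $d\bar v_t=-\gamma\bar v_t\,dt+\sigma\,dW_t$ with $\bar v_0=v$, and put
$$
P^\circ=\frac1h\int_0^h\bar v_t\,dt,\qquad D^\circ=\frac3h\int_0^h\tau\,\bar v_t\,dt .
$$

**Lemma 12.**

(i) *Given $v$, the triples $(\widehat V,P,D)$ and $(\bar v_h,P^\circ,D^\circ)$ have the same law.*

(ii) *The vectors $\widehat V-\bar v_h$, $h(P-P^\circ)$ and $h^2(D-D^\circ)$ are linear in $W$ and are $O(h^{3.5}\Lambda)$. In particular, $P=O(\Lambda)$ and $D=O(\sqrt h\Lambda)$.*

(iii) *If $v\sim\mathcal N(0,uI_d)$, then $\widehat V$, $P$ and $D$ are centred Gaussian with covariances $uI_d$, $us_0I_d$ and $us_1I_d$. The vectors $P$, $D$ and $R=\widehat V-\frac{a_0}{s_0}P-\frac{a_1}{s_1}D$ are independent.*

*Proof.* Let $\kappa=e^{-\gamma(h-t)}-a_0-a_1\tau$, which is orthogonal to $1$ and $\tau$. Then
$$
\bar v_h=e^{-\gamma h}v+\sigma\Big(a_0W_n-2a_1H_n+\int_0^h\kappa\,dW\Big).
$$
The last integral is independent of $(W_n,H_n)$ and has the law of $a_2K_n$. Integrating $1$ and $\tau$ against $d\bar v$ gives
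$$
\bar v_h-v=-\gamma hP^\circ+\sigma W_n,\qquad \bar v_h+v-2P^\circ=-\tfrac13\gamma hD^\circ-2\sigma H_n .
$$
These are the relations in (2), which proves (i).

As a function of $\tau\in[-1,1]$, we have $\kappa=\frac18\gamma^2h^2(\tau^2-\frac13)+O(h^3)$ in $C^1$. Hence $a_2=\gamma^2h^2+O(h^3)$, and $\frac{a_2}8(\tau^2-\frac13)-\kappa=O(h^3)$ in $C^1$. Integration by parts gives $\widehat V-\bar v_h=O(h^{3.5}\Lambda)$. The rest of (ii) follows from the two relations above and from $\bar v_t-v=O(\sqrt h\Lambda)$.

In (iii), $\bar v$ is stationary with covariance $ue^{-\gamma|t-t'|}I_d$. This gives the stated covariances, and also
$$
\operatorname{Cov}(\bar v_h,P^\circ)=ua_0I_d,\qquad \operatorname{Cov}(\bar v_h,D^\circ)=ua_1I_d,\qquad \operatorname{Cov}(P^\circ,D^\circ)=0 .
$$
Thus $P$, $D$ and $R$ are uncorrelated and jointly Gaussian. ∎

The next lemma is a known type of estimate; compare Monmarché (2023). We include the calculation.

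**Lemma 13.** *Let $\gamma>\gamma_0:=\sqrt{uM_1}-\sqrt{um}$, and define*
$$
|(\xi,\xi')|_*^2=\big|\xi'+\tfrac\gamma2\xi\big|^2+\big(\tfrac{\gamma^2}4+u\sqrt{mM_1}\big)|\xi|^2 .
$$
*There is $\alpha>0$ such that, whenever $\ddot\xi+\gamma\dot\xi+\mathcal H_t\xi=0$ with $\mathcal H_t$ symmetric and $umI_d\preceq\mathcal H_t\preceq uM_1I_d$, the function $e^{\alpha t}|(\xi_t,\dot\xi_t)|_*$ is non-increasing.*

*Proof.* The derivative of the squared norm is
$$
-\gamma|\dot\xi|^2-\gamma\langle\mathcal H\xi,\xi\rangle-2\big\langle(\mathcal H-u\sqrt{mM_1})\xi,\dot\xi\big\rangle .
$$
For $\lambda\in[um,uM_1]$ we have $|\lambda-u\sqrt{mM_1}|\le\gamma_0\sqrt\lambda$. The derivative is therefore at most $-(\gamma-\gamma_0)(|\dot\xi|^2+um|\xi|^2)$. ∎

We also use the Maurey–Pisier inequality (Pisier, 1986). Let $\xi,\xi'$ be independent with the same centred Gaussian law. If $G$ is $C^1$ with $G(\xi)$ integrable, and $\Phi$ is convex, then
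$$
\mathbb E\,\Phi\big(G(\xi)-\mathbb EG(\xi)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2\langle\nabla G(\xi),\xi'\rangle\big). \tag{7}
$$

## Appendix B. Exact invariance

**Proof of Theorem 4.** If $z$ is open, then $\frac N\delta g(z^*)\le\frac12\underline\rho(z^*)\le\underline\rho(z)$. So the threshold in step 3 is at most $\rho(z)$. Given $(z,w,J)$, the relay therefore stops at step 1 with probability $\hat g(z)/\rho(z)$. It reaches and passes the test in step 3 with probability
$$
\lambda=\frac{Ng(z^*)}{\rho(z)}\,\mathbf 1\{z\text{ is open}\}. \tag{8}
$$

Let $\varphi$ be bounded. For the rest of this proof, $\mathbb E$ refers to independent $z,w\sim\mathcal N$, and we keep the weight $\rho$ explicit. The sequence $z_k=z\cos k\theta+w\sin k\theta$, $k\in\mathbb Z$, is stationary. It satisfies $z_N=-z_0$, $z^*=z_{-J}$ and $z^+=z_1$. Put
$$
I_k=\mathbf 1\{2\underline\rho(z_k)\ge\underline\rho(z_0)\},\qquad\text{so that } I_0=I_N=1 .
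$$
Averaging over $J$ cancels the factor $N$ in (8). In the term $J=k$, we shift the sequence by $k$. This gives
$$
\mathbb E\big[\rho(z)(\varphi(z')-\varphi(z))\big]=\mathbb E\big[\hat g(z_0)(\varphi(-z_0)-\varphi(z_0))\big]+\mathbb E\Big[g(z_0)\sum_{k=0}^{N-1}T_k\Big],
$$
where
$$
T_k=I_kI_{k+1}\varphi(z_{k+1})+I_k(1-I_{k+1})\varphi(-z_k)-I_k\varphi(z_k).
$$
The substitution $w\mapsto-w$ fixes $z_0$ and sends $z_k$ to $-z_{N-k}$. Since $\underline\rho$ is even, it sends $I_k$ to $I_{N-k}$. Inside the expectation, we may thus replace the sum of the middle terms by $\sum_{k=0}^{N-1}(1-I_k)I_{k+1}\varphi(z_{k+1})$. The whole sum becomes
$$
\sum_{k=0}^{N-1}\big(I_{k+1}\varphi(z_{k+1})-I_k\varphi(z_k)\big)=\varphi(-z_0)-\varphi(z_0).
$$
As $g+\hat g=\rho-\underline\rho$, we obtain
$$
\mathbb E\big[\rho(z)(\varphi(z')-\varphi(z))\big]=\mathbb E\big[(\rho-\underline\rho)(z)\,(\varphi(-z)-\varphi(z))\big].
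$$
The even function $\underline\rho$ contributes zero. Hence $\mathbb E[\rho(z)\varphi(z')]=\mathbb E[\rho(z)\varphi(-z)]$. ∎

**Proof of Theorem 3(a).** Let $Q_n\sim\mu$. Parts (i) and (iii) of Lemma 12 hold for every $h$. They show that $(X_n,P,D)$ has density proportional to $e^{-\mathcal E}$ and is independent of $R$.

The map $S$ is a composition of three shears, so it is a volume-preserving bijection. Thus $(y,z,\bar D)$ has density proportional to $e^{-\mathcal E\circ S^{-1}}$. Given $(y,\bar D)$, the law of $z$ is proportional to $e^{-G}\mathcal N$.

Let $\mathcal R$ change the sign of the second of three arguments. By Theorem 4, $(y,z',\bar D)$ has the law of $\mathcal RS(X_n,P,D)$. Comparing (3) and (5) shows that
$$
(X_{n+1},P',D')=\mathcal RS^{-1}\mathcal R(y,z',\bar D).
$$
This triple therefore has the law of $\mathcal R(X_n,P,D)$, which is the law of $(X_n,P,D)$. It is still independent of $R$. Since $V_{n+1}=R+\frac{a_0}{s_0}P'+\frac{a_1}{s_1}D'$, the state $Q_{n+1}$ has the law of $(X_n,\widehat V)$, namely $\mu$. ∎

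Let $\widetilde Q=(\widetilde X,\widetilde V)$ be the *unadjusted* step, obtained by taking $z'=z$. Write $F_0=F(x)$, $F_1=\widetilde F(y)$ and $F_2=F(\widetilde X)$. With the Simpson nodes $r_j=jh/2$ and weights $(\omega_0,\omega_1,\omega_2)=(\frac16,\frac23,\frac16)$,
$$
\widetilde X=x+hP+h\sum_j\omega_j\,s_0(h-r_j)F_j,\qquad \widetilde V=\widehat V+h\sum_j\omega_j\big(a_0+a_1\tau(r_j)\big)F_j . \tag{9}
$$

**Proof of Theorem 6.** Fix $(x,v)$. Since $a_2>0$, the coefficients $(W_n,H_n,K_n)$ can be recovered from $(P,D,\widehat V)$. So the latter is a non-degenerate Gaussian vector.

For fixed $D$, the map $P\mapsto\widetilde X-hP$ is $Ch^3$-Lipschitz. Neither $\widetilde X$ nor $\widetilde V-\widehat V$ depends on $\widehat V$ once $(P,D)$ is given. For small $h$, the map $(P,D,\widehat V)\mapsto(\widetilde X,D,\widetilde V)$ is therefore a bi-Lipschitz bijection.

The relay returns $z$ with probability at least $(1-\delta)\underline\rho(z)/\rho(z)>0$. Hence every set of positive Lebesgue measure is reached in one step from every state, with positive probability. The chain is $\mu$-irreducible and aperiodic, and it preserves $\mu$. For such a chain, uniqueness and almost everywhere convergence in total variation are Theorem 1 of Tierney (1994). ∎

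## Appendix C. Local error bounds

**Lemma 14 (The unadjusted step).** *Assume (A.2)–(A.4), and let $q_t$ solve (1) from $(x,v)$. Then $\widetilde Q-q_h$ is the sum of a term that is $O(h^4\Lambda^3)$ and a term that is $O(h^{3.5}\Lambda^3)$ and, for fixed $(x,v)$, linear in $W$.*

*Proof.* Write $\equiv$ for equality up to such a sum. Let
$$
\phi(t)=\frac{1-e^{-\gamma t}}\gamma,\qquad \bar x_t=x+\phi(t)v,\qquad \zeta_t=\sigma\int_0^t\phi(t-r)\,dW_r .
$$
Then $\zeta_t=O(h^{1.5}\Lambda)$ and $x+\int_0^t\bar v_r\,dr=\bar x_t+\zeta_t$. Variation of constants gives
$$
x_t=\bar x_t+\zeta_t+\int_0^t\phi(t-r)F(x_r)\,dr,\qquad v_h=\bar v_h+\int_0^he^{-\gamma(h-r)}F(x_r)\,dr. \tag{10}
$$
By Grönwall's inequality, $x_t-x=O(h\Lambda)$. Therefore
$$
x_t=\bar x_t+\zeta_t+\tfrac{t^2}2F(x)+O(h^3\Lambda). \tag{11}
$$

By (3) and (9), the points at which $F_0,F_1,F_2$ are evaluated are, up to $O(h^3\Lambda)$,
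$$
x,\qquad x+\tfrac h2P-\tfrac h4D+\tfrac{h^2}8F(x),\qquad x+hP+\tfrac{h^2}2F(x).
$$
We also have the identity
$$
h\Big[\tfrac23\big(\tfrac h2P^\circ-\tfrac h4D^\circ\big)+\tfrac16hP^\circ\Big]=\int_0^h(h-t)\bar v_t\,dt=\int_0^h(\bar x_t-x+\zeta_t)\,dt .
$$
Separate its part linear in $v$ from its part linear in $W$. Simpson's rule integrates $\bar x_t$ with error $O(h^5\Lambda)$. Together with Lemma 12(ii), this shows that the $j$-th point has the form (11) at $t=r_j$, with $\zeta_{r_j}$ replaced by a vector $\hat\zeta_j=O(h^{1.5}\Lambda)$. These vectors are linear in $W$ and satisfy
$$
h\sum_j\omega_j\hat\zeta_j=\int_0^h\zeta_t\,dt+O(h^{3.5}\Lambda). \tag{12}
$$

Let $\Theta(t)=F(\bar x_t)+\frac{t^2}2\nabla F(x)F(x)$. By (A.2) and (A.3),
$$
F(x_t)=\Theta(t)+\nabla F(\bar x_t)\zeta_t+O(h^3\Lambda^2),\qquad F_j=\Theta(r_j)+\nabla F(\bar x_{r_j})\hat\zeta_j+O(h^3\Lambda^2).
$$
By (A.4), $\Theta$ is within $O(h^3\Lambda^3)$ of a quadratic polynomial on $[0,h]$.

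Now let $\chi$ be affine with $|\chi|,|\chi'|\le C$. Simpson's rule is exact for cubics, and $\chi(t)\nabla F(\bar x_t)=\chi(0)\nabla F(x)+O(h\Lambda)$. Using (12), we get
$$
h\sum_j\omega_j\chi(r_j)F_j\equiv\int_0^h\chi(t)F(x_t)\,dt .
$$
Apply this to the two sums in (9), with $\chi=s_0(h-t)$ and $\chi=a_0+a_1\tau$. These differ from the kernels $\phi(h-t)$ and $e^{-\gamma(h-t)}$ in (10) by functions that are $O(h^2)$ and have integral zero. Since $F(x_t)-F(x)=O(h\Lambda)$, exchanging the kernels costs $O(h^4\Lambda)$. Finally, $hP\equiv hP^\circ$ and $\widehat V\equiv\bar v_h$ by Lemma 12(ii). ∎

**Lemma 15 (Gradient of the energy error).** *Assume (A.2)–(A.4). For arbitrary $(y,z,\bar D)$, put $\Gamma=1+|z|+|F(y)|+h^{-1/2}|\bar D|$. Then*
$$
|\nabla G(z)|\le Ch^2\Gamma,\qquad|\nabla\Delta(z)|\le Ch^4\Gamma^3 .
$$

*Proof.* Write $\widetilde F=\widetilde F(y)$ and
$$
b=\tfrac h4\bar D+\tfrac{h^2}6s_0\widetilde F=O(h^{1.5}\Gamma),\qquad b'=\bar D+\tfrac h3s_0\widetilde F=O(h^{0.5}\Gamma).
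$$
The position component of $S^{-1}(y,z,\bar D)$ is $x=y-\frac h2z+b$. Expanding the squares in (4) gives, up to terms independent of $z$,
$$
uG(z)=uf(x)-\tfrac h3\langle z,\widetilde F\rangle-\tfrac h6\langle z-b',F(x)\rangle+\tfrac{h^2}{72}(s_0+s_1)|F(x)|^2 .
$$
Since $\nabla F$ is symmetric,
$$
u\nabla G(z)=\tfrac h3\big(F(x)-\widetilde F\big)+\tfrac{h^2}{12}\nabla F(x)(z-b')-\tfrac{h^3}{72}(s_0+s_1)\nabla F(x)F(x). \tag{13}
$$
The first bound follows because $x-y=O(h\Gamma)$ and $\widetilde F-F(y)=O(h^2\Gamma)$.

Next, $\nabla\Delta(z)=-\nabla G(z)-\nabla G(-z)$, so we need the part of (13) that is even in $z$. Let $F,F',F''$ denote the force and its derivatives at $y$. We expand $F(x)$ to second order and $\nabla F(x)$ to first order about $y$. We also use $\widetilde F=F+\frac{h^2}{24}F'F+O(h^4\Gamma^2)$, $s_0=1+O(h)$ and $s_1=O(h)$. Up to $O(h^4\Gamma^3)$, the even parts of the three terms in (13) are
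$$
\begin{aligned}
&\phantom{-}\tfrac{h^2}{12}F'\bar D+\tfrac{h^3}{24}F''(z,z)+\tfrac{h^3}{24}F'F,\\
&-\tfrac{h^2}{12}F'\bar D-\tfrac{h^3}{24}F''(z,z)-\tfrac{h^3}{36}F'F,\\
&-\tfrac{h^3}{72}F'F .
\end{aligned}
$$
Here the terms $hF''(b,b)$ and $h^2F''(b,b')$ have been absorbed in the remainder, and the cross terms between $z$ and $b$ or $b'$ are odd. The three lines sum to zero. ∎

**Proof of Theorem 7.** Let $\mathbb Q$ be the law under which $(y,\bar D,w,J)$ keeps its distribution, while $z\sim\mathcal N$ is independent of it. The conditional law of $z$ was identified in Appendix B. By Jensen's inequality,
$$
\frac{d\mathbb P}{d\mathbb Q}=\frac{e^{-G(z)}}{\int e^{-G}d\mathcal N}\le e^{-(G(z)-\bar G)} .
$$
By (3) and Lemma 12(ii), $|F(y)|+h^{-1/2}|\bar D|\le C\Lambda$ under $\mathbb P$. Lemma 11 then gives $\|\Gamma\|_{\mathbb L_k(\mathbb Q)}\le C\sqrt{kd}$ for all $k$. So $\mathbb E_{\mathbb Q}\exp(\Gamma^2/C'd)\le2$ for some constant $C'$.

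Apply (7) conditionally on $(y,\bar D)$, with $\Phi(t)=e^{-2t}$. By Lemma 15,
$$
\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\mathbb E_{\mathbb Q}\exp(Ch^4\Gamma^2)\le2,
$$
provided that $h_0$ is small, because $dh^4\le h\le h_0$. By Cauchy–Schwarz, it suffices to bound $\mathbb L_{2k}(\mathbb Q)$ norms.

Under $\mathbb Q$, each of $\pm z,\pm z^*,\pm z^+$ has law $\mathcal N$ and is independent of $(y,\bar D)$. The function $\Delta$ is odd, so it has mean zero under $\mathcal N$. Both bounds now follow from Lemma 15 and (7) with $\Phi(t)=|t|^{2k}$. ∎

**Proof of Theorem 8.** Since $\vartheta\le1$, we have $1/\vartheta\le N\le2/\vartheta$, and so $\theta\le\pi\vartheta$.

*Reversals.* Note that $\rho-\underline\rho=\underline\rho\,(e^\Delta-1)_+$. A reversal in step 1 requires $e^{\Delta(z)}-1>\delta/2N$, and hence
$$
\Delta(z)>\frac{\delta}{4N}\ge\frac18d^{1.5}h^{4-\eta}.
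$$
A reversal in step 3 requires $z^+$ not to be open. Then $|G(\xi)-\bar G|\ge\frac12\log2$ for some $\xi\in\{\pm z^*,\pm z^+\}$. As $\sqrt d\,h^2\le\sqrt h$, Theorem 7 and Markov's inequality bound the two probabilities by $C_kh^{\eta k}$ and $C_kh^{k/2}$. Since $k$ is arbitrary, the last assertion of the theorem follows.

*Rotations.* Write $z'-z=\xi_1+\xi_2$, where $\xi_1=z^+-z$ if the relay reaches and passes the test in step 3, and $\xi_1=0$ otherwise. Then $\xi_2$ vanishes unless there is a reversal, and $|\xi_2|\le C(|z|+|w|)$. Since $z=O(\Lambda)$,
$$
\|\xi_1\|_{\mathbb L_p}\le C\vartheta\sqrt d,\qquad\|\xi_2\|_{\mathbb L_p}\le C\sqrt d\,h^4 .
$$
Let $\mathcal G$ be generated by $\mathcal F_n$ and the Brownian path over the step. With $\lambda\in[0,1]$ as in (8),
$$
\mathbb E[\xi_1\mid\mathcal G]=\sin\theta\;\mathbb E[\lambda w\mid\mathcal G]-(1-\cos\theta)\,z\,\mathbb E[\lambda\mid\mathcal G].
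$$
Testing against unit vectors gives the dimension-free bound $|\mathbb E[\lambda w\mid\mathcal G]|\le\sqrt{us_0}\,\mathbb E[\lambda^2\mid\mathcal G]^{1/2}$.

We have $g\le2\underline\rho\,|\Delta|$, and $\underline\rho(z^*)\le2\rho(z)$ when $z$ is open. Thus $\lambda\le4N|\Delta(z^*)|$. Using $N\theta=\pi$, Theorem 7 and $\vartheta\le\sqrt h$, we obtain
$$
\big\|\mathbb E[\xi_1\mid\mathcal G]\big\|_{\mathbb L_p}\le C\big(d^{1.5}h^4+\vartheta^2\sqrt d\big)\le Ch\mathcal B .
$$

*Conclusion.* By (5) and (A.2),
$$
Q_{n+1}-\widetilde Q=\Big(0,\frac{a_0}{s_0}(z'-z)\Big)+O\big(h|z'-z|\big). \tag{14}
$$
Since $\vartheta\sqrt d\le\sqrt h\,\mathcal B$, this difference satisfies both bounds of the theorem. So does $\widetilde Q-q_h$, by Lemmas 11 and 14, because the term linear in $W$ has conditional mean zero. ∎

## Appendix D. Global error bounds

**Proof of Theorem 5.** First let $Q_0=q_0\sim\mu$, so that $Q_n\sim\mu$ for all $n$. Put $e_n=Q_n-q_{t_n}$.

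We always have $\|e_n\|_{\mathbb L_p}\le C\sqrt d$. Under (A.1), this follows from Lemma 11 and $|x-x_*|\le|\nabla f(x)|/m$, where $x_*$ minimises $f$. On a bounded interval, it follows because both velocities have norm at most $C\sqrt d$ and both positions move by at most $Ch\sqrt d$ per step, in $\mathbb L_p$.

If $h>h_0$, $dh^3>1$ or $\vartheta>\sqrt h$, then $\mathcal B\ge h_0^3\sqrt d$ and this bound suffices. We may therefore assume that Theorem 8 applies.

The difference between the solutions of (1) started at $t_n$ from $Q_n$ and from $q_{t_n}$ solves the linear equation in Lemma 13, with $\mathcal H_t$ an average of $u\nabla^2f$. Write the propagator of this equation over the step as $I+hA_n$, so that $|A_n|\le C$. Then
$$
e_{n+1}=(I+hA_n)e_n+\ell_n .
$$
Define $Z_0=0$ and $Z_{n+1}=(1-h)Z_n+\ell_n$. Split each $\ell_k$ into its conditional mean and a martingale difference. Burkholder's inequality, whose constant in Euclidean space does not depend on the dimension, gives
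$$
\|Z_n\|_{\mathbb L_p}\le Ch^{-1/2}\sup_k\|\ell_k\|_{\mathbb L_p}+h^{-1}\sup_k\big\|\mathbb E[\ell_k\mid\mathcal F_k]\big\|_{\mathbb L_p}\le C\mathcal B . \tag{15}
$$
Moreover,
$$
e_{n+1}-Z_{n+1}=(I+hA_n)(e_n-Z_n)+h(A_n+I)Z_n .
$$
Under (A.1) and the friction condition, $I+hA_n$ contracts $|\cdot|_*$ by the factor $e^{-\alpha h}$. Summing a geometric series gives $\|e_n\|_{\mathbb L_p}\le C\sup_k\|Z_k\|_{\mathbb L_p}$ for all $n$. Without these assumptions, $|I+hA_n|\le1+Ch$ gives the same inequality for $t_n\le T$.

If $Q_0=q_0$ has density $\psi$, then Cauchy–Schwarz gives
$$
\mathbb E|e_n|^p\le\|\psi\|_{L^2(\mu)}\big(\mathbb E_\mu|e_n|^{2p}\big)^{1/2},
$$
and we apply the stationary bound with $2p$ in place of $p$. For a general $q_0$, compare the solutions of (1) started from $q_0$ and $Q_0$, using Lemma 13 or Grönwall's inequality. ∎

## Appendix E. The order barrier

**Proof of Theorem 10.**

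*Step 1: a potential that forces rejections.* Let $\beta\ge0$ be smooth and supported in $(0,1)$, with $|\beta'''|\le M_3$ and $\beta_0=\int\beta>0$. Put $l=h/(\nu+2)$. For signs $\epsilon_j\in\{-1,1\}$, define
$$
f_\epsilon(x)=\frac{m+M_1}4|x|^2+l^3\sum_{0\le j<1/l}\epsilon_j\int_{-\infty}^{x^{(1)}}\beta(t/l-j)\,dt ,
$$
where $x^{(1)}$ is the first coordinate. For small $h$, every $f_\epsilon$ belongs to $\mathcal C$. Its Gibbs measure has density between $\frac12$ and $2$ with respect to the Gibbs measure $\mu_0$ of the quadratic part.

Let $E$ be the event that $x^{(1)},x'^{(1)}\in[0,1]$ and $x'^{(1)}-x^{(1)}\ge h$. Consider starting points with $x^{(1)}\in[\frac14,\frac12]$ and $v^{(1)}\in[2,3]$. Condition (iii) then shows that $\mathbb P_{\mu_0}(E)\ge c_0>0$, for all $\epsilon$ and all small $h$.

Fix the starting state and the random input. On $E$, the interval $[x^{(1)},x'^{(1)}]$ contains at least $\nu+1$ cells $(jl,(j+1)l)$. At least one of them contains the first coordinate of no query point. Reverse the sign $\epsilon_j$ of the first such cell. This leaves all queries, their answers, $x'$ and $\Psi$ unchanged, and it changes $\Delta$ by $\pm2\beta_0l^4$.

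This operation is an involution on the sign vectors for which $E$ holds. So at least half of them have $|\Delta|\ge\beta_0l^4$. By averaging, some $\epsilon$ satisfies $\mathbb P_{\mu_0}(|\Delta|\ge\beta_0l^4)\ge c_0/2$. Fix $f=f_\epsilon$. The density bound and condition (ii) give
$$
\mathbb P_\mu(\Delta\ge\beta_0l^4)\ge c_1:=c_0/8 .
$$

*Step 2: rejections accumulate.* Let $n=\lfloor1/h\rfloor$. We may assume that $\|Q_k-q_{t_k}\|_{\mathbb L_p}\le h^{3/p}$ for all $k\le n$, since otherwise we are done.

Let $L$ be a Lipschitz constant for the drift of (1), valid throughout $\mathcal C$. Choose $c_2>0$ with $\mu(|v|<c_2)\le c_1/4$, and put $c_3=\frac12e^{-L}c_2$.

Implement the $k$-th test by rejecting when $U_k<1-e^{-\Delta_k}$, with independent uniform variables $U_k$. Let $q_k''$ be the fallback state at this step. Let $Y_k$ and $Y_k'$ be the values at $t_n$ of the chain and of the diffusion, both restarted from $q_k''$ at time $t_{k+1}$. The event
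$$
E_k=\big\{\Delta_k\ge\beta_0l^4,\ \ |q_k''-q_{t_{k+1}}|\ge c_2,\ \ |Y_k-Y_k'|\le c_3\big\}
$$
is independent of $U_k$.

By (i), both $Q_k$ and $q''_k$ have law $\mu$, so $\|Y_k-Y'_k\|_{\mathbb L_p}\le h^{3/p}$. By (iii) and our assumption, $q_k''-q_{t_{k+1}}-(0,-2V_k)$ tends to zero in probability, uniformly in $k$. Hence $\mathbb P(E_k)\ge c_1/2$ for all $k<n$, once $h$ is small.

Let $r=1-e^{-\beta_0l^4}$, which is of order $h^4$. On $E_k\cap\{U_k<r\}$, step $k$ is rejected and so $Q_n=Y_k$. Two solutions of (1) with the same noise cannot approach each other faster than $e^{-Lt}$. On this event, therefore,
$$
|Q_n-q_{t_n}|\ge e^{-L}c_2-c_3=c_3 .
$$
Bonferroni's inequality and the independence of the $U_k$ give
$$
\mathbb P\big(|Q_n-q_{t_n}|\ge c_3\big)\ge\tfrac12c_1nr-n^2r^2\ge c\,h^3 ,
$$
which proves the lower bound.

*Step 3: sharpness for $p=2$.* When $N=1$, we have $z^*=z$ and $z^+=-z$. By (8), the relay returns $-z$ with probability $(1-e^{-\Delta(z)})_+\le|\Delta(z)|$, and returns $z$ otherwise. The fallback state is $\big(x,\widehat V-2\frac{a_0}{s_0}P\big)$.

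Conditions (i) and (iii) follow from Theorem 3(a) and Lemma 12. Condition (ii) follows from the substitution $z\mapsto-z$ in the law $\rho\,\mathcal N$. By Theorem 7,
$$
\|z'-z\|_{\mathbb L_2}\le Ch^2,\qquad\big\|\mathbb E[z'-z\mid\mathcal G]\big\|_{\mathbb L_2}\le Ch^4 .
$$
Together with (14) and Lemma 14, these give $\|\ell_n\|_{\mathbb L_2}\le Ch^2$ and $\|\mathbb E[\ell_n\mid\mathcal F_n]\|_{\mathbb L_2}\le Ch^3$. The first inequality in (15) and the argument following it now give a global error of at most $Ch^{3/2}$. ∎
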